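# Tail optimal improvements upon the James–Stein estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the mean $\theta$ of a $p$-variate normal distribution, $p\ge3$, under quadratic loss. Maruyama (2007) gave estimators $\delta_\alpha$, $\alpha\ge1$, which dominate the James–Stein estimator, and left their admissibility for $\alpha>1$ open. We show that they are all inadmissible for $\alpha>1$, by constructing estimators with strictly smaller risk at every $\theta$. The gain is asymptotic to $4/\{\|\theta\|^2(\log\|\theta\|^2)^2\}$, and no estimator attains a larger constant than 4. We also determine, up to a constant factor, all monotone gains that can be guaranteed. Finally, in every dimension we give explicit admissible estimators which attain the optimal constant and strictly improve on the James–Stein estimator everywhere, including the origin.

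## 1. Introduction

Suppose that $X\sim N_p(\theta,I_p)$ is observed, where $p\ge3$, and that an estimator $\delta$ of $\theta$ is judged by its risk $R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$. Throughout we write
$$a=p/2-1,\qquad Z=\|X\|^2/2,\qquad t=\|\theta\|^2 .$$
The estimator of James and Stein (1961) is $\delta_{JS}=(1-a/Z)X$. We call
$$\Delta(\theta,\delta)=R(\theta,\delta_{JS})-R(\theta,\delta)$$
the *gain* of $\delta$.

Many estimators with nonnegative gain are known. The oldest is the positive-part estimator $\delta_{JS}^+=\max(0,1-a/Z)X$ of Baranchik (1964), which was itself improved by Shao and Strawderman (1994). Others are due to Li and Kuo (1982), Guo and Pal (1992) and Kubokawa (1994). Kubokawa (1991) found an admissible one, the generalized Bayes estimator $\delta_K$ for the prior $\|\theta\|^{2-p}$. Its gain vanishes at the origin.

Maruyama (2007) introduced
$$\delta_\alpha(X)=\frac{\int_0^1(1-\lambda)\lambda^{\alpha a-1}e^{-\alpha\lambda Z}d\lambda}{\int_0^1\lambda^{\alpha a-1}e^{-\alpha\lambda Z}d\lambda}\,X,\qquad \alpha\ge1,$$
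for which $\delta_1=\delta_K$. His main theorem says that $\delta_\alpha$ dominates $\delta_{JS}$, that $\Delta(0,\delta_\alpha)>0$ for $\alpha>1$, and that $\delta_\alpha\to\delta_{JS}^+$ as $\alpha\to\infty$. We therefore put $\delta_\infty=\delta_{JS}^+$. That paper raised three questions.

- Is $\delta_\alpha$ admissible for $\alpha>1$?
- If not, how can one find a better estimator?
- Which admissible estimators dominate $\delta_{JS}$ with a positive gain at the origin?

The most recent improvements on $\delta_{JS}$ are those of Maruyama and Takemura (2025, 2026). The first of these papers is the closest to ours. It gives estimators dominating $\delta_{JS}$ for which
$$\lim_{\|\theta\|\to\infty}t(\log t)^2\,\Delta(\theta,\delta)=4, \tag{1.1}$$
and notes that 4 is the best constant within a parametric class. A condition at the origin is checked numerically there. The estimators are inadmissible, and the authors propose a search for admissible ones.

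In Section 2 we prove that the constant in (1.1) is optimal among all estimators. In Section 3 we construct, for each $1<\alpha\le\infty$, an estimator which is strictly better than $\delta_\alpha$ at every $\theta$ and satisfies (1.1). This answers the first two questions. We also characterize the monotone functions by which the risk of $\delta_\alpha$ or $\delta_{JS}$ can be lowered. In Section 4 we give explicit admissible estimators which satisfy (1.1) and have a positive gain everywhere. Their gain at the origin has a lower bound independent of $p$. The proofs cover all $p\ge3$ and use no numerical integration.

## 2. Tail optimality

This section gives an upper bound on the gain of an arbitrary estimator. We first record how gains will be computed.

Let $D=z\,d/dz$. Let $v$ be locally Lipschitz on $(0,\infty)$, with $v$ and $Dv$ bounded, and put
$$\delta[v]=\delta_{JS}+v(Z)X/Z .$$
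With $z=\|x\|^2/2$, the divergence of $v(z)x/z$ is $2(av+Dv)/z$. The identity of Stein (1974) therefore gives
$$\Delta(\theta,\delta[v])=E_\theta\,g_v(Z),\qquad g_v=-\frac2z\,(2Dv+v^2). \tag{2.1}$$
For two such functions $v$ and $w$,
$$g_{v+w}-g_v=-\frac2z\,(2Dw+2vw+w^2). \tag{2.2}$$

**Lemma 2.1.** *If $zg(z)$ is bounded and $z(\log z)^2g(z)\to c$ as $z\to\infty$, then $t(\log t)^2E_\theta g(Z)\to2c$ as $\|\theta\|\to\infty$.*

*Proof.* The event $\|X-\theta\|^2\le\|\theta\|$ has probability tending to one, and on it $2Z/t\to1$ uniformly. Its complement contributes to $E_\theta|g(Z)|$ at most a constant times
$$e^{-\|\theta\|/4}\int\|x\|^{-2}e^{-\|x-\theta\|^2/4}dx .$$
The integral is bounded in $\theta$ because $p\ge3$. ∎

The next proof combines the argument behind the van Trees inequality (see Gill and Levit, 1995) with the sharpness of Hardy's inequality. The link between risk improvement and quadratic forms of this type goes back to Brown (1971) and Levit (1980).

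**Theorem 2.1.** *Let $\delta$ be any estimator.*

1. *Let $f$ be Lipschitz with compact support in $\mathbb R$. Let $\gamma\ge0$ be measurable, with $\Delta(\theta,\delta)\ge\gamma(t)$ whenever $f(\log t)\ne0$. Then*
$$\int e^s\gamma(e^s)f(s)^2ds\le16\int f'(s)^2ds+4a^2p\int e^{-s}f(s)^2ds. \tag{2.3}$$
2. *We have $\liminf_{\|\theta\|\to\infty}t(\log t)^2\Delta(\theta,\delta)\le4$.*

*Proof.* [part 1] Put $\varphi(\theta)=t^{-a/2}f(\log t)$. The risk of $\delta$ is at most $p$ where $\varphi\neq0$. Let $j(x,\theta)$ be the product of $\varphi(\theta)^2$ and the $N_p(\theta,I_p)$ density, and put
$$S=\nabla_\theta\log j=x-\theta+2\nabla\varphi/\varphi .$$
Integration by parts in $\theta$ and a direct calculation give, respectively,
$$\iint(\delta-\theta)'S\,j=p\int\varphi^2,\qquad \iint\|S\|^2j=p\int\varphi^2+4\int\|\nabla\varphi\|^2 .$$
Expanding $\iint\|\delta-\theta-S\|^2j\ge0$, we obtain
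$$\int\{p-R(\theta,\delta)\}\varphi^2d\theta\le4\int\|\nabla\varphi\|^2d\theta. \tag{2.4}$$
For radial integrands, $d\theta=c_pt^{a+1}ds$, where $s=\log t$ and $c_p>0$. Thus $\varphi^2d\theta=c_pe^sf^2ds$, and the right side of (2.4) equals
$$16c_p\int(f'-af/2)^2ds=c_p\Big(16\int f'^2ds+4a^2\int f^2ds\Big).$$
By Jensen's inequality,
$$p-R(\theta,\delta_{JS})=4a^2E_\theta\|X\|^{-2}\ge\frac{4a^2}{t+p}\ge4a^2\Big(\frac1t-\frac p{t^2}\Big).$$
Integrating this against $\varphi^2$ and subtracting from (2.4) proves (2.3).

[part 2] Suppose that the lower limit exceeds 4. Then there are $\kappa>0$ and $s_1>0$ such that, for $s=\log t\ge s_1$,
$$\Delta(\theta,\delta)\ge\frac{4+32\kappa^2}{ts^2},\qquad 4a^2pe^{-s}<\frac{16\kappa^2}{s^2}.$$
Take $f(s)=\sqrt s\,\sin\{\kappa\log(s/s_1)\}$ on $[s_1,s_1e^{\pi/\kappa}]$, and $f=0$ elsewhere. On this interval $-f''=(1/4+\kappa^2)f/s^2$, so
$$16\int f'^2ds=(4+16\kappa^2)\int f^2s^{-2}ds .$$
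This contradicts (2.3). ∎

We call $\delta$ *tail optimal* if the lower limit in part 2 equals 4.

To place $\delta_\alpha$ in this framework, define
$$H_\alpha(z)=\Big\{\frac1{\Gamma(\alpha a)}\int_0^{\alpha z}\xi^{\alpha a-1}e^{-\xi}d\xi\Big\}^{1/\alpha},\qquad
H_\infty(z)=\begin{cases}(z/a)^ae^{a-z},&z\le a,\\ 1,&z>a.\end{cases}$$
Each $H_\alpha$ is positive, nondecreasing and continuously differentiable on $(0,\infty)$, and tends to 1 at infinity. We have $\delta_\alpha=\delta[v_\alpha]$ with $v_\alpha=DH_\alpha/H_\alpha$.

For finite $\alpha$, the function $v_\alpha$ is bounded, decays exponentially, and satisfies $Dv_\alpha=-\alpha v_\alpha(z-a+v_\alpha)$. Also $v_\infty=\max(a-z,0)$. Lemma 2.1 now gives the following.

**Corollary 2.1.** *For $1\le\alpha\le\infty$ we have $t(\log t)^2\Delta(\theta,\delta_\alpha)\to0$. In particular, no $\delta_\alpha$ is tail optimal.*

## 3. A class of tail optimal estimators improving upon $\delta_\alpha$

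The estimators $\delta_\alpha$ are quasi-admissible (Brown, 1988; Maruyama, 2007), so their unbiased risk estimates cannot be lowered pointwise. As in Shao and Strawderman (1994), we need a change in the risk estimate which takes both signs but whose expectation has only one sign.

We obtain it from Laguerre polynomials. Let
$$U_k(z)=(-1)^kL_k^{(a)}(3z)\,e^{-2z},\qquad k=0,1,\dots$$
The usual generating function of the $L_k^{(a)}$ gives
$$\sum_{k\ge0}U_k(z)u^k=(1+u)^{-p/2}\exp\Big(z-\frac{3z}{1+u}\Big),\qquad |u|<1. \tag{3.1}$$
At $z=Z$, the right side has expectation $3^{-p/2}\exp(-t/3+tu/6)$. Differentiating under the expectation at $u=0$, we find
$$E_\theta U_k(Z)=3^{-p/2}e^{-t/3}\frac{(t/6)^k}{k!}\ge0. \tag{3.2}$$
Put
$$b_k=\int_0^\infty U_k(z)H_\alpha(z)\,dz .$$

If $z^{-a}H_\alpha(z)$ were the marginal density of a prior, (3.2) would force $b_k\ge0$ for every $k$. The next lemma shows that this fails. The underlying obstruction, that a generalized Bayes estimator comes from an entire function, is classical (Brown, 1971; Strawderman and Cohen, 1971). The corresponding admissibility question for a positive normal mean was studied by Maruyama and Iwasaki (2005).

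**Lemma 3.1.** *If $1<\alpha\le\infty$, then $b_k<0$ for some $k$.*

*Proof.* Suppose that all $b_k\ge0$. We first show that
$$n(z)=e^zz^{-a}H_\alpha(z)$$
extends to an entire function.

Let $h(u)$ be the integral of the right side of (3.1) against $H_\alpha(z)dz$. Since $H_\alpha$ is bounded, $h$ is holomorphic on
$$\{u:\operatorname{Re}(3/(1+u))>1\}=\{u:|u-1/2|<3/2\}.$$
Its Taylor series at 0 is $\sum b_ku^k$. By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence is singular at the positive end of its interval of convergence. Since $h$ is holomorphic at every point of $[0,2)$, the radius is at least 2. Hence $h$ extends holomorphically to a neighbourhood of $u=-1$.

Put $\tau=(1+u)/3$. For all small $\tau>0$ we then have a convergent expansion
$$3^{p/2}h(3\tau-1)=\tau^{-a-1}\int_0^\infty n(z)z^ae^{-z/\tau}dz=\sum_{j\ge0}d_j\tau^j .$$
The $d_j$ grow at most geometrically. Therefore $\tilde n(z)=\sum d_jz^j/\Gamma(a+1+j)$ is entire of exponential type. Termwise integration shows that $\tilde n$ has the same integral as $n$ for all small $\tau$. By uniqueness of Laplace transforms, $n=\tilde n$ on $(0,\infty)$.

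For $\alpha=\infty$ this is impossible, because $n$ is constant on $(0,a)$ but not on $(0,\infty)$.

For finite $\alpha$, put $c=\alpha a$ and
$$F(\zeta)=c\int_0^1\lambda^{c-1}e^{(1-\lambda)\zeta}d\lambda=1+\frac{\zeta}{c+1}+\frac{\zeta^2}{(c+1)(c+2)}+\cdots .$$
On $(0,\infty)$, $n(z)^\alpha$ is a constant multiple of $F(\alpha z)$. Hence
$$\tilde n'(z)/\tilde n(z)=F'(\alpha z)/F(\alpha z) \tag{3.3}$$
as meromorphic functions on $\mathbb C$.

The function $F$ has a complex zero. Otherwise the bound $|F(\zeta)|\le e^{|\zeta|}$ and Hadamard's factorization theorem would give $F(\zeta)=e^{\zeta/(c+1)}$, and the coefficients of $\zeta^2$ would give $c=0$. Every zero is simple, since $\zeta F'=(\zeta-c)F+c$.

Thus the right side of (3.3) has a pole with residue $1/\alpha\in(0,1)$. All residues of the left side are integers, which is a contradiction. ∎

Fix $1<\alpha\le\infty$, and let $k$ be the least index with $b_k<0$. Define
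$$B(z)=\frac{2U_k(z)}{|b_k|},\qquad B_0(z)=\frac{e^{-z}}{\int_0^\infty e^{-\xi}H_\alpha(\xi)d\xi},$$
$$\omega(z)=-\frac1{H_\alpha(z)}\int_0^z(B+B_0)H_\alpha\,d\xi,\qquad \Omega(z)=\int_0^z\frac{\omega(\xi)}{\xi}d\xi .$$

Since $H_\alpha$ is nondecreasing, $\omega(z)=O(z)$ at zero. Since $\int_0^\infty(B+B_0)H_\alpha\,d\xi=-2+1=-1$, we have $\omega(z)\to1$ and $\Omega(z)\sim\log z$ at infinity. Finally, $B/B_0$ is a polynomial times $e^{-z}$. Hence
$$\eta_\alpha=\Big[\sup_{z>0}\max\Big\{-\Omega(z),\ \frac{|B(z)\Omega(z)|}{B_0(z)}\Big\}\Big]^{-1}$$
is positive and finite. For $0<\eta<\eta_\alpha$ we propose
$$\delta_{\alpha,\eta}(X)=\delta_\alpha(X)+\frac{\eta\,\omega(Z)}{1+\eta\,\Omega(Z)}\,\frac XZ. \tag{3.4}$$
This estimator is smooth when $\alpha$ is finite. Our main result is the following.

**Theorem 3.1.** *Let $p\ge3$, $1<\alpha\le\infty$ and $0<\eta<\eta_\alpha$.*

1. *For every $\theta$,*
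$$R(\theta,\delta_\alpha)-R(\theta,\delta_{\alpha,\eta})>E_\theta\|\delta_{\alpha,\eta}-\delta_\alpha\|^2>0 .$$
*In particular, $\delta_\alpha$ is inadmissible.*
2. *The estimator $\delta_{\alpha,\eta}$ satisfies (1.1), so it is tail optimal. Moreover,*
$$t(\log t)^2\{R(\theta,\delta_\alpha)-R(\theta,\delta_{\alpha,\eta})\}\to4 .$$
3. *As $\eta\to0$, $\delta_{\alpha,\eta}\to\delta_\alpha$ uniformly. Hence $\eta=\eta(\alpha)$ can be chosen so that $\delta_{\alpha,\eta(\alpha)}\to\delta_{JS}^+$ as $\alpha\to\infty$.*

The value $\alpha=1$ must be excluded from part 1, because $\delta_K$ is admissible.

*Proof.* [part 1] Put $N=1+\eta\Omega$ and $w=\eta\omega/N$, so that $\delta_{\alpha,\eta}=\delta[v_\alpha+w]$. The choice of $\eta$ gives
$$\inf_z N(z)>0,\qquad B_0-\eta B\Omega>0 .$$
From the definitions,
$$D\omega+v_\alpha\omega=-z(B+B_0),\qquad Dw=\eta D\omega/N-w^2 .$$
Thus $w$ and $Dw$ are bounded, and (2.2) yields
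$$g_{v_\alpha+w}-g_{v_\alpha}=4\eta\frac{B+B_0}{N}+\frac{2w^2}{z}
=4\eta B+4\eta\frac{B_0-\eta B\Omega}{N}+\frac{2w^2}{z}. \tag{3.5}$$
On the right, the first term has nonnegative expectation by (3.2). The second is strictly positive. The third equals $\|\delta_{\alpha,\eta}-\delta_\alpha\|^2$, and is positive for large $z$.

[part 2] The term $4\eta(B+B_0)/N$ in (3.5) decays exponentially, while $w(z)\sim1/\log z$. Lemma 2.1 with $c=2$ gives the displayed limit. Adding the limit in Corollary 2.1 gives (1.1).

[part 3] We have $\|\delta_{\alpha,\eta}-\delta_\alpha\|=\eta|\omega|\sqrt{2/z}\,/N$. Here $|\omega|/\sqrt z$ is bounded and $N\ge1-\eta/\eta_\alpha$. The last assertion follows because $\delta_\alpha\to\delta_{JS}^+$. ∎

**Corollary 3.1.** *For $1<\alpha\le\infty$, there is an admissible tail optimal estimator whose risk is strictly less than that of $\delta_\alpha$ at every $\theta$.*

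*Proof.* Consider the estimators whose risk nowhere exceeds that of $\delta_{\alpha,\eta}$. They form a nonempty convex subset of the Hilbert space with squared norm $R(0,\cdot)$. This subset is closed, by Fatou's lemma applied along almost everywhere convergent subsequences. It therefore has a unique element of least norm, and uniqueness makes this element admissible. Theorems 3.1 and 2.1 give the other properties. ∎

We can now describe all monotone improvements, up to a constant factor.

**Theorem 3.2.** *Let $\delta^\circ$ be $\delta_{JS}$, or $\delta_\alpha$ with $1<\alpha\le\infty$. Let $\gamma:[0,\infty)\to[0,\infty)$ be nonincreasing. There exist an estimator $\delta$ and a constant $c>0$ such that*
$$R(\theta,\delta)\le R(\theta,\delta^\circ)-c\,\gamma(\|\theta\|^2)\quad\text{for all }\theta$$
*if and only if*
$$\bar\gamma(z):=\int_z^\infty\gamma(\xi)d\xi=O(1/\log z)\quad\text{as }z\to\infty .$$

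*Proof.* Every $\delta_\alpha$ dominates $\delta_{JS}$. It is therefore enough to prove necessity for $\delta_{JS}$ and sufficiency for $\delta_\alpha$.

[necessity] Apply (2.3) to $c\gamma$. Take $f$ piecewise linear with vertices $(0,0)$, $(T,T)$, $(T',T)$ and $(2T',0)$, where $0<T<T'$. Letting $T'\to\infty$ gives
$$cT^2\bar\gamma(e^T)\le16T+8a^2p .$$

[sufficiency] Put $\gamma_0(z)=1/\{(2+z)\log^2(2+z)\}$ and $w(z)=\min(z,1)\bar\gamma(z)$. Both $w$ and $Dw$ are bounded, since $\gamma$ is monotone and integrable. By (2.2), $g_{v_\alpha+w}-g_{v_\alpha}$ is bounded on $(0,1)$, and for almost every $z>1$ it equals
$$4\gamma-(4v_\alpha\bar\gamma+2\bar\gamma^2)/z .$$
It is therefore at least $4\gamma-C\gamma_0$ almost everywhere, for some constant $C$.

By Lemma 2.1, $E_\theta\gamma_0(Z)/\gamma_0(t)$ is bounded. Also $E_\theta\gamma(Z)\ge\gamma(t)\Pr_\theta(Z\le t)$, and this probability is bounded away from zero for $t\ge1$. Hence there are $c_1,C_1>0$ with
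$$R(\theta,\delta_\alpha)-R(\theta,\delta[v_\alpha+w])\ge c_1\gamma(t)-C_1\gamma_0(t)\quad\text{for all }\theta,$$
where the range $t<1$ is covered by enlarging $C_1$.

By continuity and Theorem 3.1, there is $c_2>0$ with
$$R(\theta,\delta_\alpha)-R(\theta,\delta_{\alpha,\eta})\ge c_2\gamma_0(t)\quad\text{for all }\theta .$$
Put $\lambda=c_2/(C_1+c_2)$. Since the loss is convex, the estimator $\lambda\delta[v_\alpha+w]+(1-\lambda)\delta_{\alpha,\eta}$ has the required property with $c=\lambda c_1$. ∎

## 4. A class of admissible tail optimal estimators improving upon the James–Stein estimator

The estimator in Corollary 3.1 is not given by a formula. In this section we obtain explicit admissible estimators by modifying the prior of $\delta_K$ in two ways. A logarithmic factor produces tail optimality, and a point mass at zero produces a gain at the origin. Point masses were combined with hierarchical priors by Maruyama (2004). Priors with slightly heavier tails than $\|\theta\|^{2-p}$ appear in Maruyama and Takemura (2008).

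We use the following criterion.

**Theorem 4.1** (Brown, 1971). *Let a spherically symmetric prior measure have finite marginal density $m(\|x\|^2/2)$. Suppose that its generalized Bayes estimator $\delta$ has $\delta(x)-x$ bounded, and that $\int_1^\infty z^{-p/2}m(z)^{-1}dz=\infty$. Then $\delta$ is admissible.*

For $\beta>0$, put
$$\rho=\sqrt{p-2},\qquad A=\beta/\rho,\qquad \varepsilon=\beta\rho/6=Aa/3 .$$
Mix the distributions $N_p(0,\lambda^{-1}(1-\lambda)I_p)$ with weight $\lambda^{-2}(1-\varepsilon\log\lambda)d\lambda$ on $(0,1)$, and add a point mass $A$ at $\theta=0$. The marginal density is proportional to
$$m(z)=\int_0^1\lambda^{a-1}(1-\varepsilon\log\lambda)e^{-\lambda z}d\lambda+Ae^{-z},$$
and the generalized Bayes estimator is
$$\delta^*_\beta(X)=\frac{\int_0^1(1-\lambda)\lambda^{a-1}(1-\varepsilon\log\lambda)e^{-\lambda Z}d\lambda}{\int_0^1\lambda^{a-1}(1-\varepsilon\log\lambda)e^{-\lambda Z}d\lambda+Ae^{-Z}}\;X. \tag{4.1}$$
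The value $\beta=0$ would give $\delta_K$.

**Theorem 4.2.** *Let $p\ge3$ and $0<\beta\le1/10$.*

1. *The estimator $\delta^*_\beta$ is admissible and satisfies (1.1).*
2. *$\Delta(0,\delta^*_\beta)\ge\beta/25$.*
3. *$\Delta(\theta,\delta^*_\beta)>0$ for every $\theta$.*

In part 3 we pass from the origin to general $\theta$ by a monotone likelihood ratio argument, following Maruyama and Takemura (2025). We replace their monotonicity assumption by a single change of sign.

*Proof.* Put $y=z-a$ and
$$\psi(z)=\frac{z^ae^{-z}}{\Gamma(a)},\qquad P(z)=\int_0^z\psi(\xi)\frac{d\xi}\xi,\qquad Q(z)=\int_0^zP(\xi)\frac{d\xi}\xi .$$
Thus $P$ is the gamma distribution function with mean and variance $a$, and
$$DQ=P,\qquad DP=\psi,\qquad D\psi=-y\psi .$$
Let
$$H=z^am/\Gamma(a)=P+\varepsilon Q+A\psi .$$
Then $\delta^*_\beta=\delta[v]$ with $v=DH/H$, and
$$DH=\varepsilon P-(Ay-1)\psi,\qquad D^2H=\psi q,\qquad q=y(Ay-1)+\varepsilon-Az. \tag{4.2}$$
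Both $v$ and $Dv$ are bounded, and (2.1) becomes
$$g_v=\frac{2V}{zH^2},\qquad V=(DH)^2-2HD^2H. \tag{4.3}$$

We need some facts about $r=\psi/P$. The function
$$1/r=\int_0^1\lambda^{a-1}e^{(1-\lambda)z}d\lambda$$
is a power series in $z$ with positive coefficients. Hence $r$ decreases, and $y+r=D\log(1/r)$ is positive and increasing. Since $Q(z)=\int_0^z(\psi/r)\,d\xi/\xi\le P(z)/r(z)$, we also have
$$\psi Q\le P^2. \tag{4.4}$$
Stirling's formula gives $\psi(a)=\rho e^{-\mu}/(2\sqrt\pi)$ with $0<\mu<1/(12a)\le1/6$. Therefore
$$\rho/4.2\le\psi(a)=\max\psi\le0.3\rho. \tag{4.5}$$

[part 1] As $z\to\infty$, we have $H\sim\varepsilon\log z$ and $V\to\varepsilon^2$. So (1.1) follows from (4.3) and Lemma 2.1.

The difference $\delta^*_\beta(x)-x=(v-a)x/z$ is continuous by (4.1) and tends to zero at infinity. Moreover, $\int_1^\infty dz/(zH)=\infty$. Theorem 4.1 gives admissibility.

[part 2] In this part, $\int$ means integration over $(0,\infty)$ with respect to $dz/z$. If $f$ and $Df$ are bounded, integration by parts gives
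$$\int\psi\,Df=\int y\psi f. \tag{4.6}$$
At $\theta=0$, the density of $Z$ is $\psi/a$. Use (2.1), then (4.6) with $f=v$, and then (4.2). This gives
$$\frac a2\Delta(0,\delta^*_\beta)=-\int\psi\,(Dv+v^2+yv)=-\int\psi\,\frac{D^2H+yDH}{H}
=\int\frac{(Az-\varepsilon)\psi^2}{H}-\varepsilon\int\frac{y\psi P}{H}.$$
For the last integral, use (4.6) with $f=P/H$, followed by (4.4) and $P\le H$:
$$-\int\frac{y\psi P}H=\int\psi\,\frac{\varepsilon(P^2-\psi Q)-A\psi P(y+r)}{H^2}\ge-A\int\frac{\psi^2}{H}(y+r).$$
Put $J=\int\psi^2/H$, and let $\langle\cdot\rangle$ denote the mean under the probability measure $(\psi^2/JH)\,dz/z$. We have shown that
$$\Delta(0,\delta^*_\beta)\ge\frac{2J}a\big\{A\langle z\rangle-\varepsilon-\varepsilon A\langle y+r\rangle\big\}. \tag{4.7}$$
It remains to bound $\langle z\rangle$, $\langle y+r\rangle$ and $J$.

Relative to the gamma law proportional to $z^{a-1}e^{-2z}dz$, our probability measure has density proportional to $1/m$, which increases. Hence $\langle z\rangle\ge a/2$.

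Relative to the gamma law $\psi\,dz/z$, it has density proportional to $1/(e^zm)$, which decreases. Since $y+r$ increases,
$$\langle y+r\rangle\le\int\psi(y+r)=\int\psi r .$$
Now $Dr=-r(y+r)$, so (4.6) with $f=r$ gives
$$\int\psi r^2=-2\int\psi yr\le2\Big(a\int\psi r^2\Big)^{1/2}.$$
Therefore $\langle y+r\rangle\le(\int\psi r^2)^{1/2}\le2\sqrt a=\sqrt2\rho$.

For $z\le a$, (4.5) gives $1/r\le4.2P(a)/\rho$. Also $1/2\le P(a)\le1$, because the median of a gamma distribution is below its mean. By (4.4), for $z\le a$,
$$\frac H\psi\le\frac1r+\frac\varepsilon{r^2}+A\le\frac{P(a)}\rho\Big(4.2+\frac{4.2^2\beta}6+2\beta\Big)\le\frac{5P(a)}\rho .$$
Integrating $\psi^2/H$ over $z\le a$ gives $J\ge\rho/5$.

Substituting these three bounds in (4.7), we obtain
$$\Delta(0,\delta^*_\beta)\ge\frac{4\beta}5\Big(\frac14-\frac{1+\sqrt2\beta}6\Big)\ge\frac\beta{25}.$$

[part 3] We claim that, for some $z_0>0$, $V\le0$ on $(0,z_0)$ and $V\ge0$ on $(z_0,\infty)$.

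The quadratic $q$ has positive leading coefficient. It is positive at $z=0$ and negative on $[a,a+1/A]$. Its roots therefore satisfy $0<z_1<a$ and $z_2>a+1/A$. We treat the three resulting intervals separately.

*The interval $[z_1,z_2]$.* Here $D^2H\le0$, so $V\ge0$.

*The interval $(0,z_1)$.* The function $D^2H$ vanishes at $0$, $z_1$, $z_2$ and $\infty$, and $D^3H/\psi$ is a cubic polynomial. By Rolle's theorem, $D^3H$ has exactly one zero in each of the three intervals between these points. On $(0,z_1)$ it is thus first positive and then negative. Since
$$V(0+)=0,\qquad DV=-2HD^3H,$$
the function $V$ first decreases from zero and then increases to $V(z_1)\ge0$. This determines $z_0\in(0,z_1]$.

*The interval $(z_2,\infty)$.* Write $y=\rho u$. Then $Ay=\beta u>1$ and $u>10$. Since $q\le y(Ay-1)$, (4.2) and (4.3) give
$$V\ge\varepsilon^2P^2-2(\beta u-1)\,\psi\,(\varepsilon+\rho uH). \tag{4.8}$$
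Because $\rho\ge1$,
$$\log\frac{\psi(z)}{\psi(a)}=-\int_0^u\frac{2\xi\,d\xi}{1+2\xi/\rho}\le-u+\frac12\log(1+2u).$$
Hence $\psi\le0.3\rho\sqrt{1+2u}\,e^{-u}$.

By (4.4) and (4.5), $Q(z)\le Q(a)+\log(z/a)\le(4.2+2u)/\rho$. Thus
$$H\le1+\frac{\beta u}3+\beta\le\Big(1+\frac13+\frac1{10}\Big)\beta u,\qquad \varepsilon+\rho uH\le1.5\,\beta\rho u^2 .$$
Also $\beta u-1\le\beta(u-10)$. Substitution in (4.8) gives
$$V/\varepsilon^2\ge P^2-32.4\,(u-10)\,u^2\sqrt{1+2u}\;e^{-u}.$$
For $u\ge10$ we have
$$u^2\sqrt{1+2u}\le459(u/10)^{5/2}\le459e^{(u-10)/4},\qquad (u-10)e^{-3(u-10)/4}\le\frac4{3e}<\frac12 .$$
The subtracted term is therefore less than $32.4\cdot459\cdot e^{-10}/2<0.34$. Chebyshev's inequality gives $P\ge1-1/(2u^2)\ge0.995$. So $V>0$ on $(z_2,\infty)$, which proves the claim.

Finally, the ratio of the density of $Z$ under $\theta$ to its density under $0$ is
$$\ell_t(z)=e^{-t/2}\sum_{j\ge0}\frac{\Gamma(p/2)\,(tz/2)^j}{j!\,\Gamma(p/2+j)} .$$
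It is positive and nondecreasing in $z$. By the claim, $g_v(z)\{\ell_t(z)-\ell_t(z_0)\}\ge0$ for all $z$. Hence, by part 2,
$$\Delta(\theta,\delta^*_\beta)=E_0[g_v(Z)\ell_t(Z)]\ge\ell_t(z_0)\,\Delta(0,\delta^*_\beta)>0 .\qquad∎$$

The constant 4 and the range $\alpha>1$ in Theorem 3.1 are sharp. The constants $1/10$ and $1/25$ in Theorem 4.2 have not been optimized, and we do not claim that $\delta^*_\beta$ dominates any $\delta_\alpha$. Lemma 3.1 gives no bound on $k$, and $\eta_\alpha$ may be very small, so the improvement (3.4) may be slight for moderate $\|\theta\|$.
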